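# Distributed RLS for Node-Specific Parameter Estimation With Asymptotically Minimax Deficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed Recursive Least Squares (RLS) algorithm is proposed for networks whose nodes estimate different but overlapping sets of parameters. Each node works only with its own parameters. Once per sample, it broadcasts its estimates of the shared blocks and one scalar per block. The algorithm is compared with the optimal fusion center for static parameters with a Gaussian prior, Gaussian noise of known covariance, and a fixed undirected network in which the nodes sharing a parameter are connected. Suppose that the regressors are i.i.d. in time and bounded, and that the local dimensions and the number of nodes sharing a parameter are bounded. Then the ratio of the two mean-square errors at time $t$ is $1+O(t^{-1/2})$ at every node, uniformly in the network size and with no observability condition. No protocol has a better worst-case order. For interest sets of arbitrary size, the minimax loss is found with its exact constant, over a class that includes fixed and Gaussian regressors. If an explicit transport index is at most $\bar s$, a second-moment condition holds and $t$ is large relative to $\sqrt{\bar s}$, the loss is $(1+o(1))\sqrt{\bar s}/2$ samples. A tuned version of the algorithm attains this value, and messages of unlimited size cannot improve it.

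## I. Introduction

In Node-Specific Parameter Estimation (NSPE), each node of a network needs only some of the unknown parameters. These may be local to the node, common to a group of nodes, or global. Plata-Chaves, Bogdanović and Berberidis [1] proposed a diffusion LMS algorithm for this problem whose cost per node does not grow with the network. They proved asymptotic unbiasedness for independent regressor blocks, and their simulations approached the centralized-like incremental scheme of [2]. This leaves a basic question open: how much accuracy must a node give up when it neither has a fusion center nor handles parameters outside its interests?

Two lines of work bear on this question. The first keeps the node-specific structure. It includes the multiplier method of [3], the small step-size analyses of [4] and [5], and the estimator of [7], which is consistent and asymptotically normal under global observability. The second lets every node carry the whole parameter vector. There, Kar, Moura and Poor [6] attain the centralized asymptotic covariance on a fixed observable network, and Mateos and Giannakis [8] analyze a multiplier-based distributed RLS through an averaged model. First-order limits on a fixed network do not say how long a node of a large or ill-conditioned network must wait for centralized accuracy, or whether another protocol would be faster.

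Related optimality results are known in optimization and detection. Acceleration gives square-root dependence on conditioning in decentralized optimization and averaging [9], [10]. Restarting such a solver on frozen data is a natural approach to NSPE, but its standard analysis costs logarithmic factors and gives no sharp constant. For stochastic convex optimization, [11] obtains bounds that are optimal up to logarithms among linear-span methods. For hypothesis testing, Carpentiero *et al.* [12] show that propagation delays cause an unavoidable loss governed by graph distances. Our lower bounds start from the same delay constraint.

As far as we know, no node-specific algorithm has been shown to approach the fusion center uniformly over networks at the best possible rate. We give one. Following Hodges and Lehmann [13], we measure the loss by the *deficiency*, defined here as $t$ times the relative excess mean-square error at time $t$. For the linear Gaussian model of Section II, the results are as follows.

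- Theorem 1 is a finite-time bound for every node of every network. Its only further condition on the data is a local one that limits the value of a node's latest sample.
- Theorem 2 shows that the minimax deficiency is $(1+o(1))\sqrt{\bar s}/2$, where $\bar s>1$ bounds the transport index (3). It requires $\sqrt{\bar s}=o(t/\log^4t)$, a second-moment condition, and a sharp form of the local condition, which fixed and Gaussian regressors satisfy. The algorithm is tuned using only $\bar s$ and $t$.
- Theorem 3 covers bounded i.i.d. regressors, bounded local dimensions and interest sets of bounded size. The minimax relative excess error is then $\Theta(t^{-1/2})$ over networks of all sizes, whether or not they are observable. One schedule achieves this order at all times after a fixed start-up period.

Both lower bounds apply to nonlinear protocols with unlimited messages and full knowledge of the model. In this minimax sense, restricting nodes to their own parameters costs nothing to leading order.

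The algorithm combines the local RLS and link multipliers of [8] with the primal-dual metric of [14], [15]. The main new step is a backward energy relation. It handles random information matrices without approximation and keeps the sharp constant.

Section II states the problem and Section III gives the centralized and distributed solutions. Section IV contains the performance analysis. Section V proves optimality and gives two applications, and Section VI concludes.

All quantities are real. We write $\|x\|_A^2=x^\top Ax$, order symmetric matrices in the positive semidefinite sense, and denote the pseudoinverse by $A^+$. The operators $\mathrm{col}\{\cdot\}$ and $\mathrm{blockdiag}\{\cdot\}$ stack their arguments.

## II. Problem Statement

Consider an undirected network of $N$ nodes and parameter blocks $\varsigma_1^o,\dots,\varsigma_J^o$. The nodes interested in block $j$ form a connected set $\mathcal C_j$. This set is a single node for a local block and the whole network for a global block. Node $k$ wants the vector $w_k^o=\mathrm{col}\{\varsigma_j^o\}_{j:\,k\in\mathcal C_j}$, of dimension $M_k$. At each time $i\ge1$ it observes the $L_k\times M_k$ regressor $U_{k,i}$ and

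$$d_{k,i}=U_{k,i}w_k^o+v_{k,i}.\tag{1}$$

The noise has been whitened, so the $v_{k,i}$ are independent $\mathcal N(0,I)$ vectors. The blocks are independent, with $\varsigma_j^o\sim\mathcal N(0,\Sigma_j)$ and $\Sigma_j>0$. Parameters, noise and regressors are mutually independent. Deterministic parameters are treated in Remark 1.

At each time, a node takes its sample, forms its estimate and then sends one message to its neighbors. Accordingly, a *causal protocol* is any rule in which the estimate of node $k$ at time $t$ uses $d_{\ell,i}$ only if $i\le t-\mathrm{dist}(k,\ell)$. The rule may be nonlinear or randomized, and it may use the graph and all the regressors.

Let $w^o=\mathrm{col}\{w_k^o\}$, and let $x_t$ stack the estimates of the nodes. A *task* is a deterministic vector $a\ne0$ supported on one node. Its Mean Square Deviation is $\mathrm{MSD}_t=E|a^\top(w^o-x_t)|^2$. If $V_t$ is the smallest MSD of a fusion center holding all data up to time $t$, the deficiency is

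$$\mathrm{Def}_t=t\,(\mathrm{MSD}_t/V_t-1).$$

When $V_t$ decays as $1/t$, this is to leading order the number of samples by which the node trails the fusion center.

## III. A Solution of the NSPE Problem

### A. Centralized solution

Split the prior precision of each block into shares $\pi_{k,j}>0$ with $\sum_{k\in\mathcal C_j}\pi_{k,j}=1$. Put $H_{k,0}=\mathrm{blockdiag}\{\pi_{k,j}\Sigma_j^{-1}\}_j$ and

$$H_{k,i}=H_{k,0}+\sum_{r\le i}U_{k,r}^\top U_{k,r},\qquad b_{k,i}=\sum_{r\le i}U_{k,r}^\top d_{k,r}.$$

Dropping the node index denotes stacking: $H_i$ and $U_i$ are block diagonal, while $b_i$ and $v_i$ are columns. Let $Q$ copy each block to the interested nodes, so that $w^o=Q\,\mathrm{col}\{\varsigma^o_j\}$. The fusion center computes the conditional mean

$$w_i^c=P_i^cb_i,\qquad P_i^c=Q(Q^\top H_iQ)^{-1}Q^\top .$$

Hence $V_t=E\,a^\top P_t^ca$. Note also that $\mathrm{Cov}(w^o)=P_0^c\le H_0^{-1}$.

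A *channel* $e=(j,k,\ell)$ consists of a block $j$ and an arbitrarily oriented link between two nodes of $\mathcal C_j$. Define $(Dx)_e=x_{k,j}-x_{\ell,j}$, the difference between the two copies of block $j$. Since each $\mathcal C_j$ is connected, $\ker D=\mathrm{range}\,Q$.

Each node assigns weights $c_{k,e}>0$ to its channels, with $\sum_ec_{k,e}\le1$. Uniform weights are one choice. Define

$$\nu_{e,i}=\frac{\mathrm{Tr}[H_{k,i}^{-1}]_{jj}}{c_{k,e}}+\frac{\mathrm{Tr}[H_{\ell,i}^{-1}]_{jj}}{c_{\ell,e}},\qquad Z_i=\mathrm{blockdiag}\{\nu_{e,i}I\}_e .$$

The inequality $\|\sum_eh_e\|^2\le\sum_e\|h_e\|^2/c_{k,e}$, applied at each node in the norm of $H_{k,i}^{-1}$, gives

$$DH_i^{-1}D^\top\le Z_i.\tag{2}$$

At the time $t$ of interest, let $B=H_t^{-1/2}D^\top Z_t^{-1}DH_t^{-1/2}$ and $\tilde a=H_t^{-1/2}a$. The orthogonal projector onto $\ker B$ is $\Pi=H_t^{1/2}P_t^cH_t^{1/2}$. The *transport index* of the task and its second-moment counterpart are

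$$s_t=\frac{E\,\tilde a^\top B^+\tilde a}{V_t},\qquad s_t'=\frac{E\|B^+\tilde a\|^2}{V_t}.\tag{3}$$

By the minimum-norm property of the pseudoinverse,

$$\tilde a^\top B^+\tilde a=\min\{\|f\|_{Z_t}^2:\ D^\top f=a-H_tP_t^ca\}.\tag{4}$$

Thus $s_t$ is the normalized energy of the cheapest flow that spreads the task over the nodes in the proportions used by the fusion center.

### B. Distributed solution

The algorithm uses a margin $\eta\in(0,1/2]$, a starting time $i_0\ge1$ and two deterministic sequences $\tau_i$ and $T_i$. They set the time scales of the estimates and of the channel variables, respectively. Put

$$\kappa_i=(1-\eta)^2\tau_iT_i,\qquad\gamma_{e,i}=\nu_{e,i}/\kappa_i .$$

---

**Primal-dual RLS for NSPE (PD-NSPE)**

- At time $i_0$, set $x_{k,i_0}=H_{k,i_0}^{-1}b_{k,i_0}$ and $y_{e,i_0}=0$, and exchange the traces that define $\nu_{e,i_0}$.
- At each time $i>i_0$, each node $k$ executes two steps.

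*Adaptation step:*

$$x_{k,i}=x_{k,i-1}+\frac{H_{k,i}^{-1}}{\tau_i+1}\Big[b_{k,i}+b_{k,i-1}-(H_{k,i}+H_{k,i-1})x_{k,i-1}-2(D^\top y_{i-1})_k\Big].\tag{5}$$

*Combination step:* for each shared block $j$, broadcast block $j$ of $x_{k,i}$ and the scalar $\mathrm{Tr}[H_{k,i}^{-1}]_{jj}$. Then, for each channel $e$ of the node,

$$y_{e,i}=y_{e,i-1}+\frac{2(Dx_i)_e-(\gamma_{e,i}+\gamma_{e,i-1})y_{e,i-1}}{(T_i+1)\gamma_{e,i}}.\tag{6}$$

---

Both ends of a channel compute the same $y_{e,i}$, so it is never transmitted. The inverse in (5) is updated by the ordinary local RLS recursion. Memory, computation and communication at a node therefore depend only on its own dimensions and channels.

## IV. Performance Analysis

We first write the algorithm as a network-wide recursion. We then compare it with an estimator that is optimal in a relaxed model, and bound the difference by an energy argument.

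### A. Network-wide recursion

Let $G_i=Z_i/\kappa_i$, $\xi_i=\mathrm{col}\{x_i,y_i\}$ and $\beta_i=\mathrm{col}\{b_i,0\}$. Define

$$\mathcal A_i=\begin{bmatrix}H_i&D^\top\\-D&G_i\end{bmatrix},\qquad \mathcal M_i=\begin{bmatrix}\tau_iH_i&-D^\top\\-D&T_iG_i\end{bmatrix},\qquad\varrho_i=\beta_i-\mathcal A_i\xi_i .$$

Equations (5) and (6) are the two block rows of

$$\mathcal M_i(\xi_i-\xi_{i-1})=\varrho_i+\varrho_{i-1}.\tag{7}$$

We also use

$$\mathcal S_i=\mathrm{blockdiag}\{H_i,G_i\},\qquad\Lambda_i=\mathrm{blockdiag}\{\tau_iI,T_iI\},\qquad\mathcal W_i=\Lambda_i\mathcal S_i .$$

Since $h^\top\mathcal A_ih=\|h\|^2_{\mathcal S_i}$, the matrix $\mathcal A_i$ is invertible and

$$\|\mathcal A_i^{-1}h\|_{\mathcal S_i}\le\|h\|_{\mathcal S_i^{-1}},\qquad\|\mathcal A_i^{-\top}h\|_{\mathcal S_i}\le\|h\|_{\mathcal S_i^{-1}}.\tag{8}$$

By (2), $\|(T_iG_i)^{-1/2}D(\tau_iH_i)^{-1/2}\|\le1-\eta$. Whenever $1\le\tau_i\le T_i$, it follows that

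$$\eta\mathcal W_i\le\mathcal M_i\le2\mathcal W_i,\qquad\mathcal W_i\le T_i\mathcal S_i,\qquad\|\mathcal W_i^{-1/2}\mathcal A_i\mathcal W_i^{-1/2}\|\le2.\tag{9}$$

### B. Data assumptions

Let $\mathcal F_i=\sigma(H_r:r\ge i)$. This family grows as time runs backward. For $i_0<i\le t$ we assume:

**A1)** $E\{H_{i-1}^{-1}\mid\mathcal F_i\}\le(1+\theta_0/i)H_i^{-1}$ for a constant $\theta_0\ge0$.

**A2)** The sequences $\tau_i$ and $T_i$ are nondecreasing and satisfy $1\le\tau_i\le T_i$ from time $i_0$ on. For some $\theta\ge1$,

$$\Big(1+\frac{\theta_0}i\Big)\frac{\kappa_i}{\kappa_{i-1}}\le1+\frac\theta i,\qquad T_i\le\frac{\eta^3\,i}{11\,\theta}.$$

Assumption A1 says that removing the latest sample increases a node's stand-alone uncertainty by a factor of at most $1+\theta_0/i$ on average. The Appendix verifies it in three cases:

- (a) The regressors are fixed in time, with $\theta_0=1+1/i_0$.
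- (b) The rows of the $U_{k,i}$ are independent $\mathcal N(0,\Psi_k)$ vectors, with arbitrary $\Psi_k\ge0$ and $M_k\le M<i_0-2$. Here $\theta_0=i_0/(i_0-M-2)$.
- (c) The $U_i$ are i.i.d. in time, with any dependence among nodes, and $U_i^\top U_i\le\lambda H_0$. Here $\theta_0=1+\lambda$.

None of these requires observability or independence between the regressor blocks of a node.

Let $\Delta_i=\mathcal S_i-\mathcal S_{i-1}=\mathcal A_i-\mathcal A_{i-1}$ and

$$\Gamma_i=\mathrm{blockdiag}\{H_iH_{i-1}^{-1}H_i-H_i,\ G_{i-1}-G_i\}.$$

We repeatedly use the identity

$$XY^{-1}X-X=(X-Y)+(X-Y)Y^{-1}(X-Y).\tag{10}$$

Since $H_i$ is nondecreasing and $G_i$ is nonincreasing, we have

$$\pm\Delta_i\le\Gamma_i,\qquad\Delta_i\mathcal S_{i-1}^{-1}\Delta_i\le\Gamma_i,\qquad E\{\Gamma_i\mid\mathcal F_i\}\le\frac\theta i\mathcal S_i.\tag{11}$$

The last inequality follows from A1 and A2, because $Z_i$ is an order-preserving linear function of $H_i^{-1}$.

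### C. A relaxed model

Throughout this subsection we condition on all regressors. Let $K_i=G_i^{-1}$, which is nondecreasing.

In the *relaxed model*, the vector $w^o$ in (1) is replaced by $w\sim\mathcal N(0,H_0^{-1})$, so copies of a block need not agree. In addition, for $i\ge i_0$, the channels observe

$$o_i=K_iDw+\psi_i .$$

Here $\psi_i$ is an independent zero-mean Gaussian process with independent increments and covariance $K_i$. In this model we run (7) from the same initialization, with $\beta_i=\mathrm{col}\{b_i,-G_io_i\}$. The true model corresponds to $w=w^o$ and $\psi=0$.

Let $\xi_i^*=\mathrm{col}\{x_i^*,y_i^*\}=\mathcal A_i^{-1}\beta_i$. In both models,

$$\beta_i-\mathcal A_i\,\mathrm{col}\{w,0\}=\mathrm{col}\Big\{-H_0w+\sum_{r\le i}U_r^\top v_r,\ -G_i\psi_i\Big\}.$$

Hence $x_i-w$ and $x_i^*-w$ are the same linear functions of the independent quantities $w,v,\psi$ in both models. Since $\mathrm{Cov}(w^o)\le H_0^{-1}$, we obtain a *comparison principle*: any linear combination of these errors has a variance in the true model no larger than in the relaxed one.

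Solving for $\xi_i^*$ gives

$$x_i^*=P_i(b_i+D^\top o_i),\qquad y_i^*=K_iDx_i^*-o_i,\qquad P_i=(H_i+D^\top K_iD)^{-1}.$$

In the relaxed model, $x_i^*$ is therefore the conditional mean of $w$ given all observations up to time $i$, and its error covariance is $P_i$. The matrix inversion lemma yields the following form of Thomson's principle [16]:

$$h^\top P_ih=\min_f\big\{\|h-D^\top f\|^2_{H_i^{-1}}+\|f\|^2_{G_i}\big\}.\tag{12}$$

Next, let $g_i=\beta_i-\mathcal A_i\xi^*_{i-1}$ and $\tilde w=w-x^*_{i-1}$. Write $\dot H=H_i-H_{i-1}$ and $\dot K=K_i-K_{i-1}$. Substitution gives

$$g_i=\mathrm{col}\big\{U_i^\top v_i+\dot H\tilde w,\ -G_i(\psi_i-\psi_{i-1}+\dot KD\tilde w)\big\}.$$

In the relaxed model, $g_i$ has zero mean given the earlier observations. For a vector $u=\mathrm{col}\{u_1,u_2\}$,

$$\mathrm{Var}(u^\top g_i)=\|u_1\|^2_{\dot H}+\|G_iu_2\|^2_{\dot K}+\|\dot Hu_1-D^\top\dot KG_iu_2\|^2_{P_{i-1}}.$$

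Bound the last term by (12) with $f=-\dot KG_iu_2$. Applying (10) to both $H$ and $K$ then gives

$$\mathrm{Cov}(g_i)\le\Gamma_i.\tag{13}$$

### D. Backward energy relation

By the definitions of $\varrho_i$ and $g_i$,

$$\varrho_i=g_i+(I+\Delta_i\mathcal A_{i-1}^{-1})\varrho_{i-1}-\mathcal A_i(\xi_i-\xi_{i-1}).$$

Eliminating $\xi_i-\xi_{i-1}$ with (7), we get

$$\varrho_i=\mathcal M_i(\mathcal M_i+\mathcal A_i)^{-1}\big[g_i+(2I+\Delta_i\mathcal A_{i-1}^{-1})\varrho_{i-1}\big]-\varrho_{i-1}.$$

Start from $p_t=\mathcal A_t^{-\top}\mathrm{col}\{a,0\}$ and define, backward in time,

$$u_i=(\mathcal M_i+\mathcal A_i^\top)^{-1}\mathcal M_ip_i,\quad z_i=2u_i-p_i,\quad\delta_i=\mathcal A_{i-1}^{-\top}\Delta_iu_i,\quad p_{i-1}=z_i+\delta_i .$$

Then $p_i^\top\varrho_i=u_i^\top g_i+p_{i-1}^\top\varrho_{i-1}$. Since $\xi^*_t-\xi_t=\mathcal A_t^{-1}\varrho_t$,

$$a^\top(x_t^*-x_t)=\sum_{i_0<i\le t}u_i^\top g_i+p_{i_0}^\top\varrho_{i_0}.\tag{14}$$

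The vectors $p_i$, $u_i$ and $z_i$ are $\mathcal F_i$-measurable. This is what allows us to use (11) with no independence approximation.

Define the energy $\mathcal E_i=\|p_i\|^2_{\mathcal M_i}$ and let $\omega_i=\|u_i\|_{\mathcal S_i}$. We now fix $i$ and omit that index. We have

$$p=u+\mathcal M^{-1}\mathcal A^\top u,\qquad z=u-\mathcal M^{-1}\mathcal A^\top u .$$

Together with (9), this gives

$$\|z\|^2_{\mathcal M}=\mathcal E_i-4\omega^2,\qquad\max\{\|p\|_{\mathcal W},\|z\|_{\mathcal W}\}\le\frac{3\sqrt T}\eta\,\omega.\tag{15}$$

By (8) and (11), for every vector $h$,

$$\|\delta\|_{\mathcal S_{i-1}}\le\|u\|_\Gamma,\qquad|h^\top\Delta u|\le\|h\|_\Gamma\|u\|_\Gamma,\qquad|h^\top\Delta\delta|\le\|h\|_\Gamma\|u\|_\Gamma.\tag{16}$$

Let $\mathcal M'=\mathcal M_{i-1}+\Lambda_{i-1}\Delta$. This is $\mathcal M_i$ with $\tau_i,T_i$ replaced by $\tau_{i-1},T_{i-1}$. It is therefore $\mathcal F_i$-measurable, and it satisfies $\mathcal M'\le\mathcal M$ and $\|\mathcal W^{-1/2}\mathcal M'\mathcal W^{-1/2}\|\le2$. We bound the three terms of $\mathcal E_{i-1}=\|z+\delta\|^2_{\mathcal M_{i-1}}$ in turn.

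First, $\mathcal M_{i-1}\le\mathcal M+\Lambda_{i-1}\Gamma$. By (11) and (15),

$$E\{\|z\|^2_{\mathcal M_{i-1}}\mid\mathcal F_i\}\le\|z\|^2_{\mathcal M}+\frac\theta i\|z\|^2_{\mathcal W}\le\mathcal E_i-4\omega^2+\frac{9\theta T}{\eta^2i}\omega^2 .$$

Second, by (9), (11) and (16),

$$E\{\|\delta\|^2_{\mathcal M_{i-1}}\mid\mathcal F_i\}\le\frac{2\theta T}i\omega^2 .$$

Third, put $\zeta=\mathcal A_i^{-1}\mathcal M'z$, which is $\mathcal F_i$-measurable. Since $\mathcal A_i^\top\delta=\Delta(u+\delta)$,

$$z^\top\mathcal M_{i-1}\delta=\zeta^\top\Delta(u+\delta)-(\Lambda_{i-1}z)^\top\Delta\delta .$$

By (8) and (9), $\|\zeta\|_{\mathcal S}\le2\sqrt T\|z\|_{\mathcal W}$ and $\|\Lambda_{i-1}z\|_{\mathcal S}\le\sqrt T\|z\|_{\mathcal W}$. Using (16), the conditional Cauchy–Schwarz inequality and (11), we obtain

$$E\{|z^\top\mathcal M_{i-1}\delta|\mid\mathcal F_i\}\le\frac\theta i\big(2\|\zeta\|_{\mathcal S}+\|\Lambda_{i-1}z\|_{\mathcal S}\big)\omega\le\frac{15\theta T}{\eta i}\omega^2 .$$

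Let $\mu=\theta T/(\eta^2i)$, so that $\mu\le\eta/11$ by A2. Add the first two bounds and twice the third, and use $\eta\le1/2$. This gives the first inequality below, and (9) and (15) give the second:

$$E\mathcal E_{i-1}\le E\mathcal E_i-(4-25\mu)E\omega_i^2,\qquad\mathcal E_i\le\frac{18T_i}{\eta^2}\omega_i^2\le18\mu\,i\,\omega_i^2.\tag{17}$$

Since $4-43\mu\ge4(1-\eta)$, it follows that

$$E\mathcal E_{i-1}\le\frac{i-1}iE\mathcal E_i-4(1-\eta)E\omega_i^2 .$$

Dividing by $i-1$ and summing over $i$ yields

$$\sum_{i_0<i\le t}\frac{E\omega_i^2}i\le\frac{E\mathcal E_t}{4(1-\eta)t}.\tag{18}$$

Since $4-25\mu\ge2$, (17) also gives

$$E\mathcal E_{i-1}\le\Big(1-\frac{\eta^2}{9T_i}\Big)E\mathcal E_i.\tag{19}$$

### E. Mean-square performance

In the relaxed model, the terms of (14) are orthogonal given the regressors. By (11) and (13), $E|u_i^\top g_i|^2\le(\theta/i)E\omega_i^2$.

At time $i_0$, the residual is $\mathrm{col}\{0,D(x-w)-G\psi\}$. Its second block has conditional covariance

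$$DH^{-1}D^\top+G\le(\kappa+1)G\le2\tau TG .$$

By (9), the last term of (14) thus has mean square at most $(2\tau_{i_0}/\eta)E\mathcal E_{i_0}$. With (18) and (19), we conclude that

$$E|a^\top(x_t^*-x_t)|^2\le\varepsilon_t\,E\mathcal E_t,\qquad\varepsilon_t=\frac\theta{4(1-\eta)t}+\frac{2\tau_{i_0}}\eta\exp\Big(-\sum_{i_0<i\le t}\frac{\eta^2}{9T_i}\Big).\tag{20}$$

In the relaxed model, $w-x_t^*$ is orthogonal to $x_t^*-x_t$. The comparison principle now shows that, in the true model, both (20) and

$$\mathrm{MSD}_t\le E\,a^\top P_ta+\varepsilon_tE\mathcal E_t\tag{21}$$

hold.

It remains to evaluate these terms. We omit the index $t$. Since $p_t=\mathrm{col}\{Pa,-KDPa\}$,

$$\mathcal E_t=\tau\|Pa\|_H^2+(T+2)\|DPa\|_K^2,\qquad\|Pa\|_H^2+\|DPa\|_K^2=a^\top Pa.\tag{22}$$

Let $h=(P-P^c)a$. We have $H^{1/2}Pa=(I+\kappa B)^{-1}\tilde a$ and $H^{1/2}P^ca=\Pi\tilde a$. Diagonalizing $B$ gives

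$$\begin{aligned}a^\top Pa&\le a^\top P^ca+\tilde a^\top B^+\tilde a/\kappa,&\qquad\|DPa\|^2_K&\le\tilde a^\top B^+\tilde a/\kappa,\\ \|Pa\|^2_H&=a^\top P^ca+\|h\|_H^2,&\|h\|_H&\le\|B^+\tilde a\|/\kappa.\end{aligned}\tag{23}$$

The vector $H^{1/2}h$ is orthogonal to $\ker B$, so $h^\top Hw^o=0$. In the true model, therefore,

$$a^\top(x^*-w^c)=h^\top(b-Hw^o),$$

and its conditional variance is at most $\|h\|_H^2$. Finally, since $w^c$ is the conditional mean,

$$\mathrm{MSD}_t-V_t=E|a^\top(x_t-w_t^c)|^2\le\Big(\sqrt{\varepsilon_tE\mathcal E_t}+\sqrt{E\|h\|_H^2}\Big)^2.\tag{24}$$

Inserting (22) and (23) into (21) and (24) proves the following result.

**Theorem 1.** *Consider the model of Section II under A1 and A2. For every network, every choice of shares and weights, every task and every $t\ge i_0$, PD-NSPE satisfies*

$$\mathrm{MSD}_t\le\big(1+(T_t+2)\varepsilon_t\big)\,E\,a^\top(H_t+\kappa_tD^\top Z_t^{-1}D)^{-1}a,\tag{25}$$

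$$\frac{\mathrm{MSD}_t}{V_t}\le(1+\varepsilon_t\tau_t)\Big(1+\frac{s_t}{\kappa_t}\Big)+\varepsilon_t(T_t+2)\frac{s_t}{\kappa_t},\tag{26}$$

$$\frac{\mathrm{MSD}_t}{V_t}-1\le\left(\sqrt{\varepsilon_t\Big[\tau_t\Big(1+\frac{s'_t}{\kappa_t^2}\Big)+(T_t+2)\frac{s_t}{\kappa_t}\Big]}+\frac{\sqrt{s_t'}}{\kappa_t}\right)^2.\tag{27}$$

*The factor $\varepsilon_t$, defined in (20), does not depend on the network.*

A schedule that needs no horizon is

$$\eta=\tfrac12,\quad\theta=2\theta_0+3,\quad i_0\ge88\theta,\quad T_i=\frac i{88\theta},\quad\tau_i=T_i^\alpha,\quad0\le\alpha\le1.\tag{28}$$

It satisfies A2 because $\kappa_i/\kappa_{i-1}\le(i/(i-1))^2\le1+3/i$. Moreover $\eta^2/(9T_i)\ge2/i$. Hence $\varepsilon_t\le C/t$, where $C$ depends only on $\theta_0$ and $i_0$.

## V. Optimality Results

### A. The exact minimax deficiency

Fix $C_0\ge2$, and let $\bar s=\bar s(t)>1$ satisfy $\sqrt{\bar s}=o(t/\log^4t)$. A *problem* consists of a network, interests, a prior with its shares, weights, a regressor law and a task. Let $\mathcal P_t(\bar s)$ be the class of problems such that:

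- A1 holds for $t/2<i\le t$ with $\theta_0=1+1/\log t$;
- $s_t\le\bar s$ and $s'_t\le C_0\bar s^2$.

For large $t$, the first condition holds in case (a) of Section IV-B, and in case (b) for any fixed $M$. No separate bound is placed on the size of the network or of the interest sets.

*Upper bound.* Take $i_0=\lfloor t/2\rfloor$, $\theta=\theta_0$ and the constant parameters

$$\tau=\sqrt{\bar s},\qquad T=t/\log^2t,\qquad\eta=(\log t)^{-1/3}.\tag{29}$$

Assumption A2 holds for large $t$. The exponential in (20) is at most $\exp(-(\log t)^{4/3}/18)$, so $\varepsilon_t=(1+o(1))/(4t)$. Since $\kappa=(1-o(1))\tau T$,

$$\frac{s'_t}{\kappa^2}=O\Big(\frac{\bar s\log^4t}{t^2}\Big)=o\Big(\frac{\sqrt{\bar s}}t\Big),\qquad(T+2)\frac{s_t}\kappa\le(1+o(1))\sqrt{\bar s}.$$

Then (27) gives $\mathrm{Def}_t\le(1+o(1))\sqrt{\bar s}/2$, uniformly over the class.

*Lower bound.* Let $\tau=\sqrt{\bar s}$ and $q=(\tau-1)/(\tau+1)$. Consider a path with nodes $0,\dots,t$ and one global scalar parameter with prior $\mathcal N(0,1)$. Define

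$$f_{-1}=1,\qquad f_k=\tfrac12(1+q)q^k\quad(0\le k<t),\qquad f_t=0,\qquad m_k=f_{k-1}-f_k .$$

The $m_k$ are positive and sum to one. Node $k$ has prior share $m_k$ and the fixed regressor $\sqrt{m_k}$. Then $H_{k,i}=(i+1)m_k$, so A1 holds with $\theta_0=1$. The task is to estimate the parameter at node $0$, and $V_t=1/(t+1)$.

Channel $k$ joins node $k$ to node $k+1$. An interior node $k$ splits a unit weight between channels $k-1$ and $k$ in the ratio $f_{k-1}:f_k$. The two end nodes use weight one. We have

$$\frac{f_0}{m_0}=\tau,\qquad\frac{f_{k-1}+f_k}{m_k}=\tau\quad(0<k<t),\qquad\frac{f_{t-1}}{m_t}=1 .$$

Consequently, $(t+1)\nu_{k,t}f_k\le2\tau$ on every channel. The flow $(f_0,\dots,f_{t-1})$ is feasible in (4), so

$$s_t\le(t+1)\sum_{k=0}^{t-1}\nu_{k,t}f_k^2\le2\tau\sum_{k=0}^{t-1}f_k\le\tau^2=\bar s .$$

For the second moment, set $\phi_0=0$ and $\phi_k-\phi_{k+1}=\nu_{k,t}f_k$. Then $BH_t^{1/2}\phi=(I-\Pi)\tilde a$, which implies $\|B^+\tilde a\|\le\|\phi\|_{H_t}$. Since $|\phi_k|\le2\tau k/(t+1)$,

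$$s'_t\le4\tau^2\sum_km_kk^2=4\tau^2\sum_{k=0}^{t-1}(2k+1)f_k\le2\tau^4 .$$

The problem therefore belongs to $\mathcal P_t(\bar s)$.

By time $t$, at most $t-k$ samples of node $k$ can have reached node $0$. The posterior precision given all these samples is

$$1+\sum_km_k(t-k)=t+1-\frac\tau2(1-q^t).$$

The model is Gaussian, so no estimator based on them has an MSD below the inverse of this precision. Since $q^t\to0$, every causal protocol has $\mathrm{Def}_t\ge(1-o(1))\tau/2$. The two bounds agree, which proves the next theorem.

**Theorem 2.** *Fix $C_0\ge2$, and let $\bar s>1$ satisfy $\sqrt{\bar s}=o(t/\log^4t)$. As $t\to\infty$,*

$$\inf_{\text{causal protocols}}\ \sup_{\mathcal P_t(\bar s)}\ \mathrm{Def}_t=(1+o(1))\,\frac{\sqrt{\bar s}}2 .$$

*PD-NSPE with the parameters (29) attains this value.*

### B. Uniform efficiency without observability

Fix $n\ge2$ and $\lambda>0$. Let $\mathcal K(n,\lambda)$ be the class of problems with $M_k\le n$, $|\mathcal C_j|\le n$, $\Sigma_j=I$, uniform shares and weights, and regressors that are i.i.d. in time with $\|U_{k,i}\|^2\le\lambda$. The network may have any size. Its total regressor covariance may be singular or arbitrarily ill-conditioned.

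*Upper bound.* We have $I/n\le H_0\le I$, so A1 holds with $\theta_0=1+n\lambda$. A node has at most $n^2$ channels, which gives $\nu_{e,t}\le2n^4$. The matrix $D^\top D$ is a direct sum of Laplacians of connected graphs on at most $n$ vertices, so its nonzero eigenvalues are at least $n^{-2}$.

Using (4), $H_t\le(1+\lambda t)I$ and $P_t^cH_tP_t^c=P_t^c$, we find

$$\tilde a^\top B^+\tilde a\le2n^6\|a-H_tP_t^ca\|^2\le4n^6\big(\|a\|^2+(1+\lambda t)\,a^\top P^c_ta\big).$$

Because $a$ is supported on one node, $\|Q^\top a\|=\|a\|$. Since $Q^\top H_tQ\le n(1+\lambda t)I$, it follows that $\|a\|^2\le n(1+\lambda t)\,a^\top P_t^ca$. Therefore

$$s_t\le4n^6(n+1)(1+\lambda t).$$

Use the schedule (28) with $\alpha=1/2$ and $i_0=\lceil88\theta\rceil$. Then $\varepsilon_t\tau_t$ and $s_t/\kappa_t$ are $O(t^{-1/2})$, and $\varepsilon_t(T_t+2)=O(1)$. By (26), $\mathrm{MSD}_t/V_t\le1+O(t^{-1/2})$.

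*Lower bound.* Take a path with nodes $1,\dots,N$ and scalar parameters $\varsigma_0^o,\dots,\varsigma_N^o$. Node $k$ observes $\sqrt{\lambda/2}\,(\varsigma^o_{k-1}-\varsigma^o_k)$ in unit noise. The task is to estimate $\varsigma_0^o$ at node $1$. This problem is in $\mathcal K(n,\lambda)$.

The centralized precision is $\mathcal J=I+(\lambda t/2)\mathcal L$, where $\mathcal L$ is the Laplacian of the path on $0,\dots,N$. Let $q\in(0,1)$ solve $(\lambda t/2)(1-q)^2=q$. Direct substitution shows that the column of $\mathcal J^{-1}$ indexed by $0$ is

$$\phi_j=\frac{(1-q)(q^j+q^{2N+1-j})}{1-q^{2N+2}},\qquad\text{so that }V_t=\phi_0 .$$

The last $\min\{k-1,t\}$ samples of node $k$ cannot reach node $1$. Let $X$ be the precision carried by these missing samples. By convexity of the inverse, $(\mathcal J-X)^{-1}\ge\mathcal J^{-1}+\mathcal J^{-1}X\mathcal J^{-1}$. Hence every causal protocol satisfies

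$$\frac{\mathrm{MSD}_t}{V_t}-1\ge\frac\lambda{2\phi_0}\sum_{k=1}^N\min\{k-1,t\}(\phi_{k-1}-\phi_k)^2 .$$

As $N\to\infty$, the right side tends to

$$\frac{\lambda(1-q)\,q^2(1-q^{2t})}{2(1+q)^2}.$$

Since $1-q\sim\sqrt{2/(\lambda t)}$ as $t\to\infty$, this equals $(1+o(1))\sqrt{\lambda/(32t)}$. We have proved the following.

**Theorem 3.** *Fix $n\ge2$ and $\lambda>0$. Run PD-NSPE with the schedule (28), where $\theta_0=1+n\lambda$, $\alpha=1/2$ and $i_0=\lceil88\theta\rceil$. There is a constant $C(n,\lambda)$ such that, for every problem in $\mathcal K(n,\lambda)$ and every $t\ge i_0$,*

$$\mathrm{MSD}_t\le\big(1+C(n,\lambda)\,t^{-1/2}\big)V_t .$$

*For every causal protocol, the supremum of $\mathrm{MSD}_t/V_t$ over this class is at least $1+(1-o(1))\sqrt{\lambda/(32t)}$.*

*Remark 1:* Given the regressors, $a^\top(x_t-w_t^c)$ is linear in the parameters and the noise. For a deterministic parameter vector $\varsigma^o$, the Cauchy–Schwarz inequality and the equality in (24) therefore give

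$$E|a^\top(x_t-w_t^c)|^2\le\max\{1,\|\varsigma^o\|^2\}\,C(n,\lambda)\,t^{-1/2}V_t .$$

On a fixed network with $V_t=O(1/t)$, it follows that $\sqrt t\,a^\top(x_t-w^c_t)\to0$ in mean square. Each node then inherits the limiting distribution of the centralized estimator.

### C. Illustrative applications

*A ring.* Let $N\ge3$ identical nodes on a ring observe one global scalar through fixed unit regressors. Use the prior $\mathcal N(0,1)$ with uniform shares and weights. Then $B$ is one quarter of the ring Laplacian, so

$$s_t=\mathrm{Tr}\,B^+=(N^2-1)/3,\qquad s'_t=\mathrm{Tr}\,(B^+)^2\le s_t^2 .$$

Let $N\to\infty$ with $N=o(t/\log^4t)$. Theorem 2 gives $\mathrm{Def}_t\le(1+o(1))N/\sqrt{12}$. Counting the missing samples as in Section V-A shows that every protocol loses at least $(1-o(1))N/4$, which is the mean distance on the ring. On this particular network, PD-NSPE is thus asymptotically within a factor $2/\sqrt3<1.16$ of the smallest possible deficiency.

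*Global, common and local parameters together.* Let the network be a path ($d=1$) or a square grid ($d=2$) of side at least $2t$. It has one global block with prior $\mathcal N(0,I)$, and any common and local blocks. Assume case (b), with bounded $M_k$ and $L_k$ and with the eigenvalues of $\Psi_k$ bounded away from zero and infinity. Use uniform weights and the schedule (28) with $\alpha=1$.

Then $\kappa_t$ is of order $t^2$. By the inverse Wishart mean in the Appendix, $E\,\mathrm{Tr}\,H_{k,t}^{-1}=O(1/t)$. For a unit task on the global block, choose $f$ in (12) to spread the task evenly over a subpath or subgrid of side $t$ that contains the node. This can be done with $\|f\|^2=O(t)$ for $d=1$. For $d=2$ it can be done with $\|f\|^2=O(\log t)$, since all effective resistances in the subgrid are $O(\log t)$ [16]. By (25),

$$\mathrm{MSD}_t=O(t^{-2})\quad(d=1),\qquad\mathrm{MSD}_t=O(t^{-3}\log t)\quad(d=2),$$

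uniformly in $N$.

Only $O(t^{d+1})$ samples can reach a node by time $t$. Even if all other parameters were revealed, Jensen's inequality shows that every protocol has $\mathrm{MSD}_t\ge c\,t^{-d-1}$ for some $c>0$. The algorithm therefore has the optimal order on the path, and is within a logarithm of it on the grid.

## VI. Conclusions and Future Work

For linear Gaussian NSPE over the classes of Section V, we have determined how far a decentralized network must fall behind a fusion center. The minimax deficiency is asymptotically half the square root of the bound on the transport index. With bounded local structure and no observability condition, the minimax relative excess error is of order $t^{-1/2}$ over networks of all sizes. Both limits are reached with one exchange per sample, by nodes that handle only their own parameters.

Theorem 2 is a worst-case statement and does not assert optimality on every individual network. The start-up constants in A2 have not been optimized. Open problems include learning the transport index online and extending the analysis to directed or failing links and to drifting parameters.

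## Appendix

We verify A1. Write $\dot H=H_i-H_{i-1}$. By (10), A1 is equivalent to

$$E\{\dot H+\dot HH_{i-1}^{-1}\dot H\mid\mathcal F_i\}\le\frac{\theta_0}iH_i.\tag{30}$$

*Case (a).* Here $H_i\le\frac i{i-1}H_{i-1}$, and $\frac i{i-1}\le1+(1+1/i_0)/i$ for $i>i_0$. This gives A1 directly.

*Case (b).* The nodes are independent, so it suffices to treat one node, and we drop its index. Write $\Psi=F^\top F$, where $F$ has full row rank $m\le M$. The case $m=0$ is trivial. Otherwise $H_i=H_0+F^\top Y_iF$, where $Y_i$ is the Gram matrix of $iL$ independent standard Gaussian rows. We have $FH_{i-1}^{-1}F^\top\le Y_{i-1}^{-1}$. By (10), the matrix inside the expectation in (30) is therefore at most

$$F^\top(Y_iY_{i-1}^{-1}Y_i-Y_i)F .$$

We use two standard facts [17]. The orthonormal polar factor of a standard Gaussian matrix is uniformly distributed and independent of its Gram matrix. Also, $E\,Y_i^{-1}=I/(iL-m-1)$ when $iL>m+1$.

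By the first fact, $Y_i^{-1/2}Y_{i-1}Y_i^{-1/2}$ is independent of $\mathcal F_i$, and its law is invariant under orthogonal conjugation. Hence $E\{Y_{i-1}^{-1}\mid\mathcal F_i\}=cY_i^{-1}$ for a constant $c$. By the second fact,

$$c-1=\frac L{(i-1)L-m-1}\le\frac1{i-M-2}\le\frac{\theta_0}i .$$

Since $F^\top Y_iF\le H_i$, inequality (30) follows.

*Case (c).* From $\dot H\le\lambda H_{i-1}$ we get $\dot HH_{i-1}^{-1}\dot H\le\lambda\dot H$. The first $i$ increments are exchangeable given $\mathcal F_i$, so $E\{\dot H\mid\mathcal F_i\}=(H_i-H_0)/i$. This proves (30) with $\theta_0=1+\lambda$.
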